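# Bounds on prediction error from K-fold cross-validation with down-weighted folds

Claude

*Autonomous unpublished manuscript*

**Abstract** Guarantees for K-fold cross-validation usually assume that the fitting procedure is stable. Fushiki (2011) corrected its bias, in regular models of fixed dimension, by returning the validation fold to the fit with a small weight λ. We show that the same device bounds the prediction error in any dimension, without a stability assumption. We consider least squares with an arbitrary convex penalty and constraint, arbitrary covariates and truncated predictions. The response must have a conditional density bounded below on a neighborhood of the truncation range, and two moment bounds must hold. Suppose that λ → 0, Kλ² → ∞ and the fold size grows. Then the down-weighted estimate is asymptotically a lower bound for the prediction error of the full fit, and two further fits per fold give an upper bound. Its distance from ordinary cross-validation also bounds the error of the latter, up to a constant factor. In Gaussian linear models with any convex constraint containing the truth, K may stay fixed, and the smallest weight that always gives an asymptotic lower bound is exactly Fushiki's.

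**Keywords** Convex regression · High-dimensional data · K-fold cross-validation · Prediction error · Stability

## 1 Introduction

K-fold cross-validation measures the accuracy of fits that omit part of the data, whereas the model put to use is fitted to all of it. For regular models of fixed dimension, the resulting bias was corrected by Burman (1989), Yanagihara et al. (2006) and Fushiki (2011). One of Fushiki's corrections keeps the validation fold in the fit with a small weight. He observed that it tends to fall below the prediction error when the sample is small for the model, while the other corrections tend to stay above. He also suggested comparing the sizes of the corrections to judge its reliability. His first-order theory does not cover these observations.

Outside regular models, the main tool is stability (Bousquet and Elisseeff 2002; Bayle et al. 2020). Aghbalou et al. (2022) analyzed Burman's correction for uniformly stable learners. Zou et al. (2026) obtained the sharp order of the K-fold bias in proportional dimensions, assuming smoothness, strong convexity and a condition on the variation of the Hessian. Bellec (2023) estimated the prediction error from derivatives of the fit under Gaussian designs. Stability is hard to verify. Neither it nor the performance of a general black-box algorithm can be tested effectively with only as much data as the algorithm trains on (Kim and Barber 2023; Luo and Barber 2024).

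We show that convex regression with a noisy continuous response needs no such assumption. Theorem 1 gives computable lower and upper bounds for the truncated prediction error of the full fit, valid up to a term that vanishes as K and the fold size grow. It needs a lower bound on the conditional density of the response and two moment bounds. It is uniform over dimensions, covariate distributions, convex penalties and convex constraints. The bounds meet exactly when a new observation of small weight has little effect on its own prediction, and then ordinary cross-validation is consistent. Theorem 2 treats fixed K in well-specified Gaussian linear models with convex constraints. There Fushiki's weight, derived from a first-order expansion, is an exact threshold in every dimension.

The proof of Theorem 1 describes a fitted value by a one-dimensional proximal map, as in El Karoui et al. (2013) and Rahnama Rad and Maleki (2020), and uses the parametrization of monotone graphs due to Minty (1962). Refitting with artificial responses also appears in conformal prediction (Vovk et al. 2005) and in wild refitting, which gives upper bounds on excess risk (Wainwright 2025; Hu and Simchi-Levi 2026). The new step is that noise in the response carries stability at the training points, which convexity provides, over to new points. The proof of Theorem 2 builds on Chatterjee (2014), Thrampoulidis et al. (2015) and Han (2023).

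Section 2 defines the estimates and Sect. 3 states the theorems. Section 4 gives examples and counterexamples, and Sect. 5 discusses the limitations. Proofs are in the Appendix.

## 2 Problem formulation

Let $\mathcal D=\{z_1,\dots,z_N\}$ be an independent sample from an unknown distribution $F$, where $z=(x,y)$ and $y$ is real. Let $\Theta$ be a convex subset of a vector space of any dimension. Let $h(x;\theta)$ be affine in $\theta$, and let $P$ be a convex function on $\Theta$. For a finite sample $S$ with weights $w_i\ge0$, the estimator $\hat\theta(S)$ minimizes

$$Q_S(\theta)=\sum_{i\in S}w_i\{y_i-h(x_i;\theta)\}^2+P(\theta).\tag{1}$$

This covers the lasso, kernel ridge regression, trend filtering, nuclear-norm penalization and shape-constrained regression. The model need not be correct. We assume that minimizers exist and are selected by a measurable rule that uses only $S$. Fitted values at points of positive weight do not depend on this rule. Weights equal one unless stated otherwise.

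Fix $B>0$ and write $[u]=\max\{-B,\min(B,u)\}$. The prediction error is the random variable

$$s_N=\int\bigl(y-[h(x;\hat\theta(\mathcal D))]\bigr)^2\,\mathrm dF(z).$$

Divide $\mathcal D$ into $K\ge2$ folds $\mathcal D^{(\alpha)}$ of size $m=N/K$, and put $\mathcal D^{(-\alpha)}=\mathcal D\setminus\mathcal D^{(\alpha)}$. Ordinary cross-validation is

$$\mathrm{CV}=\frac1N\sum_{\alpha=1}^K\sum_{z_i\in\mathcal D^{(\alpha)}}\bigl(y_i-[h(x_i;\hat\theta(\mathcal D^{(-\alpha)}))]\bigr)^2 .$$

For $0<\lambda\le1$, fit (1) with weight one on $\mathcal D^{(-\alpha)}$ and weight $\lambda$ on $\mathcal D^{(\alpha)}$. For $z_i\in\mathcal D^{(\alpha)}$, let $\hat u_i$ be the fitted value at $x_i$. Let $\hat u_i^+$ and $\hat u_i^-$ be the corresponding values when all responses in $\mathcal D^{(\alpha)}$ are replaced by $B$ and by $-B$, respectively. Define

$$\mathrm{CV}^{\mathrm E}(\lambda)=\frac1N\sum_{i=1}^N(y_i-[\hat u_i])^2,\qquad
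\mathrm{CV}^{\mathrm U}(\lambda)=\frac1N\sum_{i=1}^N\max_{\pm}\,(y_i-[\hat u_i^\pm])^2,\tag{2}$$

and $\mathrm{CV}^{\mathrm E}(0)=\mathrm{CV}$. Without penalty and truncation, $\mathrm{CV}^{\mathrm E}$ is the second family of Fushiki (2011). His bias-correcting weight is

$$\lambda^{\mathrm E}=(K-1)\{(1-K^{-2})^{-1/2}-1\}.$$

Let $u_S(x,y)$ be the fitted value at $x$ when the single observation $(x,y)$ is added to $S$ with weight $\lambda$. Put

$$s_N(\lambda)=\int\bigl(y-[u_{\mathcal D}(x,y)]\bigr)^2\,\mathrm dF(z),\qquad
\omega_N(\lambda)=\mathrm E\{s_N-s_N(\lambda)\}.$$

We always have $s_N(\lambda)\le s_N$. The quantity $\omega_N(\lambda)$ measures how much one lightly weighted observation improves its own prediction. Its definition involves no deletion of data.

## 3 Bounds from K-fold cross-validation

We use the following conditions, with constants $A>B$, $c>0$ and $M<\infty$.

(C.1) For almost every $x$, the conditional law of $y$ given $x$ dominates $c$ times Lebesgue measure on $[-A,A]$, and $\mathrm E(y^4\mid x)\le M^2$.

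(C.2) For a new observation, $\mathrm E\{y-h(x;\hat\theta(\mathcal D^{(-\alpha)}))\}^2\le M$.

Condition (C.1) holds, for example, for a bounded regression function with Gaussian noise. Condition (C.2) says that untruncated cross-validation has bounded expectation. Define

$$\delta=(K\lambda^2)^{-1/3}+m^{-1/2}+\lambda^2,\qquad \Lambda=\frac{2(\sqrt M+B)}{c(A-B)^2}.$$

**Theorem 1** *Assume* (C.1) *and* (C.2), *and let $0<\lambda\le1/2$. The following hold with a constant $C$ that depends only on $A$, $B$, $c$ and $M$.*

1. *(Lower bound.)* $\mathrm E|\mathrm{CV}^{\mathrm E}(\lambda)-s_N(\lambda)|\le C\delta$. *In particular,*
$$\mathrm E\{\mathrm{CV}^{\mathrm E}(\lambda)-s_N\}_+\le C\delta .$$

2. *(Upper bound.)*
$$\mathrm E\{s_N-\mathrm{CV}^{\mathrm U}(\lambda)\}_+\le C\delta .$$

3. *(Observable error bound for ordinary cross-validation.)*
$$\mathrm E\Bigl(|\mathrm{CV}-s_N|-\Lambda\{\mathrm{CV}-\mathrm{CV}^{\mathrm E}(\lambda)\}\Bigr)_+\le C\delta .$$

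4. *(Accuracy.)*
$$\mathrm E|\mathrm{CV}-s_N|\le\Lambda\,\omega_N(\lambda)+C\delta,$$
$$\omega_N(\lambda)-C\delta\le\mathrm E|\mathrm{CV}^{\mathrm U}(\lambda)-\mathrm{CV}^{\mathrm E}(\lambda)|\le(1+\Lambda)\,\omega_N(\lambda)+C\delta .$$

By statements 1 and 2 and Markov's inequality,

$$\Pr\bigl\{\mathrm{CV}^{\mathrm E}(\lambda)-\sqrt\delta\le s_N\le\mathrm{CV}^{\mathrm U}(\lambda)+\sqrt\delta\bigr\}\ge1-2C\sqrt\delta .\tag{3}$$

The endpoints contain no unknown constants. Consider any sequence of problems satisfying (C.1) and (C.2) with fixed constants, and let $\lambda\to0$, $K\lambda^2\to\infty$ and $m\to\infty$. The number of folds may grow arbitrarily slowly. Then the coverage in (3) tends to one. The distance between the endpoints tends to zero in mean if and only if $\omega_N(\lambda)\to0$, and in that case ordinary cross-validation is consistent for $s_N$.

The weight $\lambda^{\mathrm E}$ is about $1/(2K)$, which is too small for Theorem 1 to be useful. For Gaussian designs it has the following exact role.

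**Theorem 2** *Let $h(x;\theta)=x^T\theta$ and $P=0$, and use no truncation. Suppose that $x\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and that $y=x^T\theta_0+e$ with independent $e\sim N(0,1)$. Let $\Theta\subset\mathbb R^p$ be closed and convex with $\theta_0\in\Theta$. Fix $K\ge2$ and let $N\to\infty$, with $p$, $\Sigma$, $\theta_0$ and $\Theta$ depending on $N$ in any way.*

1. *For fixed $\lambda\in[\lambda^{\mathrm E},1]$, $\{\mathrm{CV}^{\mathrm E}(\lambda)-s_N\}_+\to0$ in probability.*

2. *If the mean squared training residual of $\hat\theta(\mathcal D^{(-\alpha)})$ exceeds a positive constant with probability tending to one, then $(s_N-\mathrm{CV})_+\to0$ in probability.*

3. *Neither weight can be improved. For each $\lambda\in[0,\lambda^{\mathrm E})$, there is a sequence along which $\mathrm{CV}^{\mathrm E}(\lambda)-s_N$ tends to a positive constant. For each $\lambda\in(0,1]$, there is one along which it tends to a negative constant. Both can be chosen to satisfy the condition in statement 2.*

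Thus, when the fold fits stay away from interpolation, the prediction error lies asymptotically between Fushiki's estimate and ordinary cross-validation. This holds for every $K\ge 2$ and every such constraint.

## 4 Examples

**Example 1** (Linear regression) In Theorem 2, take $\Theta=\mathbb R^p$ and $p/N\to\gamma\in(0,1-1/K)$. Let $\nu$ equal $\ell/(1+\ell)$ with probability $1-1/K$ and $\lambda\ell/(1+\lambda\ell)$ otherwise, where $\ell$ solves $\mathrm E\nu=\gamma$. The proof gives

$$s_N\to\frac1{1-\gamma},\qquad \mathrm{CV}\to\frac1{1-\gamma K/(K-1)},\qquad
\mathrm{CV}^{\mathrm E}(\lambda)\to\frac{(1+\lambda\ell)^{-2}}{1-\mathrm E\nu^2/\gamma}.$$

Table 1 compares these limits at $\gamma=1/4$ with the simulation of Fushiki (2011), which used 1000 observations, 250 parameters and uniform covariates.

**Table 1** Limiting and reported biases. The limits are divided by 2 to match his normalization.

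| | $K=5$, limit | $K=5$, reported | $K=10$, limit | $K=10$, reported |
|---|---|---|---|---|
| $\mathrm{CV}$ | 0.0606 | 0.061 | 0.0256 | 0.026 |
| $\mathrm{CV}^{\mathrm E}(\lambda^{\mathrm E})$ | −0.0046 | −0.004 | −0.0010 | −0.001 |

**Example 2** (Weight decay) Let $h=x^T\theta$, $\|x\|\le1$ and $P(\theta)=\tau\|\theta\|^2+P_0(\theta)$, with $P_0$ any convex function. Let $u^0$ be the prediction of the full fit at $x$, and let $u=u_{\mathcal D}(x,y)$. The function $\Phi(u)-\tau u^2$ is convex, where $\Phi$ is defined in the Appendix. Hence (4) gives $|u-u^0|\le\lambda|y-u|/\tau$. Since $u$ lies between $y$ and $u^0$, we have $|y-u|\le|y|+B$ whenever $[u]\ne[u^0]$. Therefore

$$\omega_N(\lambda)\le2(\sqrt M+B)^2\lambda/\tau .$$

Under (C.1) and (C.2), ordinary cross-validation is thus consistent whenever $K\min(\tau,1)^2\to\infty$ and $m\to\infty$. The function $P_0$ may be nonsmooth, and nothing further is assumed about the covariates.

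In the next two examples, $\theta=(t,v)$ consists of a number $t$ and a finitely supported function $v$ of $x$. The response is independent of $x$. We take $B=1$ and $m/\sqrt N\to\infty$.

**Example 3** (Ordinary cross-validation bounds neither side) Let $x$ be uniform on $[0,2]$, $y\sim N(0,1)$ and $\eta=1/N$. Impose $0\le t\le1$, and $|v(x)|\le\eta t$ for $x\ge1$. Put

$$h(x;\theta)=t\,1\{x<1\}+v(x),\qquad P(\theta)=\eta^2\sum_xv(x)^2+\eta t(N-m/2)\mathrm E|y| .$$

Minimize over $v$ with $n\le N$ observations. An observation with $x<1$ contributes $\eta^2(y-t)^2/(1+\eta^2)$. An observation with $x\ge1$ contributes a term whose derivative in $t$ is $-2\eta|y|+O(\eta^2)$. The total derivative is therefore

$$\eta\{(N-m/2-n)\mathrm E|y|+O_p(\sqrt N)\},$$

uniformly in $t$. With probability tending to one, the full fit has $t=1$ and a given fold fit has $t=0$. Hence $s_N\to3/2$ and $\mathrm{CV}\to1$. Replacing $t$ by $1-t$ in $h$ exchanges the two limits. Conditions (C.1) and (C.2) hold, so ordinary cross-validation cannot replace either bound in Theorem 1.

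**Example 4** (The density condition cannot be dropped) Let $x$ be continuous, and let $y=1$ with probability $3/4$ and $y=-1$ otherwise. For $0\le t\le1/2$, put

$$h(x;\theta)=t+v(x),\qquad P(\theta)=\sum_x|v(x)|+t(N-m/2)/2 .$$

After minimization over $v$, an observation of weight one contributes $3/4-yt$. An observation of weight $\lambda\le1/8$ has $v(x)=0$ and contributes $\lambda(y-t)^2$. The derivative in $t$ is $-m/4+O_p(\sqrt N)$ for the full fit. It is at least $m/8+O_p(\sqrt N)$ when a fold has weight $\lambda\in[0,1/8]$. Hence $s_N\to3/4$, while $\mathrm{CV}$ and $\mathrm{CV}^{\mathrm E}(\lambda)$ both tend to $1$. Statements 1 and 3 of Theorem 1 fail for this binary response.

## 5 Discussion

A correction designed for a first-order bias also yields inequalities that hold in any dimension. Under (C.1) and (C.2), and for large $K$, a small gap between $\mathrm{CV}$ and $\mathrm{CV}^{\mathrm E}(\lambda)$ certifies that cross-validation is accurate for the model actually fitted.

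Theorem 1 is general but slow. The choice $\lambda=K^{-1/8}$ makes $\delta$ of order $K^{-1/4}+m^{-1/2}$, whereas Zou et al. (2026) obtain a bias of order $1/K$, up to logarithms, under their stronger assumptions. For $K=5$ or $10$, only Theorem 2 is informative. We do not know whether the requirement $K\lambda^2\to\infty$ can be relaxed. Neither theorem covers nonconvex models, and the comparison of variances raised by Fushiki (2011) is not settled here.

## Appendix: Proofs

### Proof of Theorem 1

Throughout, $C$ depends only on $A$, $B$, $c$ and $M$. For a weighted sample $S$ and a point $x$, the function

$$\Phi(u)=\inf\{Q_S(\theta):\theta\in\Theta,\ h(x;\theta)=u\}$$

is convex. When $(x,y)$ is added with weight $w>0$, the fitted value at $x$ is the unique minimizer of $\Phi(u)+w(y-u)^2$. It is characterized by

$$2w(y-u)\in\partial\Phi(u).\tag{4}$$

The prediction $u_S^0(x)=h(x;\hat\theta(S))$ satisfies $0\in\partial\Phi(u_S^0(x))$. Let $r_S(x,t)$ be the residual of the observation $(x,t)$ when it is added to $S$ with weight one. From (4) and the monotonicity of $\partial\Phi$ we obtain three facts.

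(F1) $r_S(x,t)$ is nondecreasing in $t$, and $u_S(x,y)$ is nondecreasing in $y$.

(F2) $u_S(x,y)$ lies between $y$ and $u_S^0(x)$. Hence $(y-[u_S(x,y)])^2\le(y-[u_S^0(x)])^2$.

(F3) If $u=u_S(x,y)$, then $r_S(x,(1-\lambda)u+\lambda y)=\lambda(y-u)$.

Fact (F3) says that an observation of small weight acts like one of full weight with a different response.

Fix $\alpha$ and write $T=\mathcal D^{(-\alpha)}$. Call $S$ an *extension* of $T$ if it consists of $T$ and a fixed subset of $\mathcal D^{(\alpha)}$ with fixed weights in $[0,1]$. The responses in this subset may be left unchanged, or all replaced by $B$, or all replaced by $-B$. Put

$$\Delta_S(x)=\int_{-A}^A\{r_S(x,t)-r_T(x,t)\}^2\,\mathrm dt .$$

**Lemma 1** *If $S$ is an extension of $T$ and $z=(x,y)\sim F$ is independent of $S$, then $\mathrm E\Delta_S(x)\le C/K$.*

*Proof* Let $n=N-m$, and let $T_0$ be $T$ with one observation removed. Then $U=T_0\cup\{z\}$ has $n$ observations. Put $\theta'=\hat\theta(U)$ and $\theta''=\hat\theta(S\cup\{z\})$. Since $\theta'$ minimizes $Q_U$ over a convex set and $P$ is convex,

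$$\sum_{i\in U}\{h(x_i;\theta'')-h(x_i;\theta')\}^2\le Q_U(\theta'')-Q_U(\theta').$$

Also $Q_U(\theta'')\le Q_{S\cup\{z\}}(\theta'')\le Q_{S\cup\{z\}}(\theta')$. The right side of the display is therefore at most the sum of the squared errors of $\theta'$ on $S\setminus T_0$. This set has at most $m+1$ points, and they are independent of $U$. By (C.1) and (C.2), each contributes at most $(B+2\sqrt M)^2$ in expectation, whether or not its response was replaced.

The $n$ terms on the left have equal expectations, because the observations in $U$ are exchangeable and their fitted values are unique. Hence

$$\mathrm E\{r_S(x,y)-r_{T_0}(x,y)\}^2\le(B+2\sqrt M)^2\,\frac{m+1}{n}\le\frac CK .$$

By (C.1), the left side is at least $c\,\mathrm E\int_{-A}^A\{r_S(x,t)-r_{T_0}(x,t)\}^2\mathrm dt$. Apply this both to $S$ and to $T$, and use the triangle inequality. ∎

**Lemma 2** *If $|y|\le B+(A-B)/\lambda$, then*

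$$\bigl|[u_S(x,y)]-[u_T(x,y)]\bigr|^3\le2\lambda^{-2}\Delta_S(x).$$

*Proof* Write $u=u_S(x,y)$ and $u'=u_T(x,y)$. By symmetry, suppose that $a=[u]<b=[u']$. Then $u\le a$ and $b\le u'$. The interval

$$I=[(1-\lambda)a+\lambda y,\ (1-\lambda)b+\lambda y]$$

lies in $[-A,A]$ and has length at least $(b-a)/2$. For $t\in I$, (F1) and (F3) give

$$r_S(x,t)\ge\lambda(y-u)\ge\lambda(y-a),\qquad r_T(x,t)\le\lambda(y-u')\le\lambda(y-b).$$

The two residuals thus differ by at least $\lambda(b-a)$ on $I$. Squaring and integrating proves the lemma. ∎

The condition of Lemma 2 holds for the responses $\pm B$. For a random response it fails with probability at most $C\lambda^4$, by (C.1). So, in the setting of Lemma 1,

$$\Bigl(\mathrm E\bigl|[u_S(x,\tilde y)]-[u_T(x,\tilde y)]\bigr|^2\Bigr)^{1/2}\le C\delta
\qquad\text{for }\tilde y=y,\ B,\ -B.\tag{5}$$

For any $S$, put $b_S^\pm(x)=[u_S(x,\pm B)]$ and

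$$R_S=\int(y-[u_S^0(x)])^2\mathrm dF,\quad
R_S^{\mathrm E}=\int(y-[u_S(x,y)])^2\mathrm dF,\quad
R_S^{\mathrm U}=\int\max_\pm\,(y-b_S^\pm(x))^2\mathrm dF .$$

Thus $R_{\mathcal D}=s_N$ and $R^{\mathrm E}_{\mathcal D}=s_N(\lambda)$. We repeatedly use

$$|(y-a)^2-(y-b)^2|\le2(|y|+B)|a-b|\qquad(|a|,|b|\le B).\tag{6}$$

**Lemma 3** *We have $b_S^-\le[u_S^0]\le b_S^+$ and*

$$2(\sqrt M+B)\int(b_S^+-b_S^-)\,\mathrm dF\le\Lambda(R_S-R_S^{\mathrm E}).\tag{7}$$

*Consequently $R_S^{\mathrm E}\le R_S\le R_S^{\mathrm U}\le R_S+\Lambda(R_S-R_S^{\mathrm E})$.*

*Proof* The first claim follows from (F2). Fix $x$ and put $b=[u_S^0(x)]$. For $B\le y\le A$, (F1) gives $b_S^+\le[u_S(x,y)]\le B$. Hence

$$(y-b)^2-(y-[u_S(x,y)])^2\ge2(b_S^+-b)(y-B).$$

For $-A\le y\le-B$, the left side is similarly at least $2(b-b_S^-)(-y-B)$. It is nonnegative for all $y$, by (F2). Integrating with (C.1) yields

$$R_S-R_S^{\mathrm E}\ge c(A-B)^2\int(b_S^+-b_S^-)\,\mathrm dF,$$

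which is (7). The last claim follows from convexity of the square, (6), (7) and $\mathrm E(|y|\mid x)\le\sqrt M$. ∎

We now prove the theorem. Let $z_i\in\mathcal D^{(\alpha)}$. Then $\hat u_i=u_S(x_i,y_i)$, where $S$ is the extension that contains the rest of the fold with weight $\lambda$. This extension is independent of $z_i$. The values $\hat u_i^\pm$ have the same form, with replaced responses.

By (5), (6) and the Cauchy–Schwarz inequality, replacing $S$ by $T$ changes each summand of (2) by at most $C\delta$ in mean. After this replacement, the summands of the fold are conditionally independent and identically distributed given $T$, with variance at most $C$. The same holds for the summands of $\mathrm{CV}$. Writing a subscript $\alpha$ for averages over the fold, we obtain

$$\mathrm E|\mathrm{CV}_\alpha-R_T|+\mathrm E|\mathrm{CV}^{\mathrm E}_\alpha-R_T^{\mathrm E}|+\mathrm E|\mathrm{CV}^{\mathrm U}_\alpha-R_T^{\mathrm U}|\le C\delta .\tag{8}$$

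The full sample $\mathcal D$ is also an extension of $T$. Put $d(x)=\sum_\pm|b_T^\pm(x)-b_{\mathcal D}^\pm(x)|$. Applying (5) to a new observation gives

$$\mathrm E|R_T^{\mathrm E}-R_{\mathcal D}^{\mathrm E}|+\mathrm E|R_T^{\mathrm U}-R_{\mathcal D}^{\mathrm U}|+\mathrm E\int d(x)\,\mathrm dF\le C\delta .\tag{9}$$

Average (8) and (9) over $\alpha$. This shows that $\mathrm{CV}^{\mathrm E}(\lambda)$ and $\mathrm{CV}^{\mathrm U}(\lambda)$ are within $C\delta$ in mean of $s_N(\lambda)$ and $R_{\mathcal D}^{\mathrm U}$, respectively. Lemma 3 with $S=\mathcal D$ then gives statements 1 and 2 and the second line of statement 4.

Finally, the first claim of Lemma 3 implies

$$\bigl|[u_T^0]-[u_{\mathcal D}^0]\bigr|\le\min(b_T^+-b_T^-,\ b_{\mathcal D}^+-b_{\mathcal D}^-)+d .$$

Together with (6) and (7), this gives

$$|R_T-s_N|\le\Lambda\min\{R_T-R_T^{\mathrm E},\ s_N-s_N(\lambda)\}+C\int d(x)\,\mathrm dF .$$

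Average over $\alpha$ and use (8) and (9). The first entry of the minimum gives statement 3, and the second gives the first line of statement 4. ∎

### Proof of Theorem 2

We use the Gaussian min–max theorem of Gordon (1985) in the form given by Thrampoulidis et al. (2015). Let the matrix $G$ and the vectors $\xi$ and $\zeta$ have independent standard normal entries. For compact sets $V$ and $U$ and a continuous function $\psi$, put

$$H=\min_{v\in V}\max_{u\in U}\{u^TGv+\psi(v,u)\},\qquad
H'=\min_{v\in V}\max_{u\in U}\{\|v\|\xi^Tu+\|u\|\zeta^Tv+\psi(v,u)\}.$$

Then $\Pr(H<k)\le2\Pr(H'\le k)$ for all $k$. If $V$ and $U$ are convex and $\psi$ is convex–concave, then also $\Pr(H>k)\le2\Pr(H'\ge k)$.

*A limiting problem.* After an affine change of parameter, $\Sigma=I$ and $\theta_0=0$. The prediction error of $\theta$ is then $t(\|\theta\|)^2$, where $t(r)=(1+r^2)^{1/2}$. For a standard normal vector $g$, define

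$$W_N(r)=N^{-1/2}\,\mathrm E\max\{g^T\theta:\theta\in\Theta,\ \|\theta\|\le r\}.$$

This function is nonnegative, nondecreasing and concave. It suffices to prove the assertions along a further subsequence of any subsequence. We may therefore assume that $W_N\to W$ on $(0,\infty)$, where $W$ is either finite and concave or identically $+\infty$. Set $W(0)=W(0+)$. The normalized maximum defining $W_N(r)$ has variance at most $r^2/N$, so it also converges to $W(r)$ in probability.

Fix a fold and put $\epsilon=1/K$ and $|(a,b)|^2=(1-\epsilon)a^2+\epsilon b^2$. Let $a(\theta)$ and $b(\theta)$ be the root mean squared residuals on $\mathcal D^{(-\alpha)}$ and $\mathcal D^{(\alpha)}$. With positive parts taken coordinatewise, define

$$\mathcal A=\{(r,a,b)\in[0,\infty)^3:\ |(t(r)-a,\,t(r)-b)_+|\le W(r)\}.$$

**Lemma 4** *Fix $\eta>0$, $R<\infty$ and $(r,a,b)\in\mathcal A$. With probability tending to one:*

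(i) *some $\theta\in\Theta$ has $\|\theta\|\le r+\eta$, $a(\theta)\le a+\eta$ and $b(\theta)\le b+\eta$;*

(ii) *every $\theta\in\Theta$ with $\|\theta\|\le R$ satisfies*
$$|(t(\|\theta\|)-a(\theta),\,t(\|\theta\|)-b(\theta))_+|\le W(\|\theta\|+\eta)+\eta .$$

*Proof* The residual vector is $Gv$, where $v=(1,-\theta)$ and $G$ consists of the noise column and the design matrix. Split $u=(u_1,u_2)$ according to $\mathcal D^{(-\alpha)}$ and $\mathcal D^{(\alpha)}$. Let $\eta'>0$ be small.

For (i), restrict to $\|\theta\|\le r'=r+\eta'$ and $\|u\|\le1$, and take

$$\psi=-\sqrt N\,\{a\sqrt{1-\epsilon}\,\|u_1\|+b\sqrt\epsilon\,\|u_2\|\}.$$

Then $H/\sqrt N=\min_\theta|(a(\theta)-a,\,b(\theta)-b)_+|$. In $H'$, insert the $\theta$ that minimizes $\zeta^Tv$. Since $t$ is 1-Lipschitz,

$$H'/\sqrt N\le\{|(t(r')-a,\,t(r')-b)_+|-W(r')\}_++o_p(1)\le\eta'+o_p(1).$$

The second comparison inequality proves (i).

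For (ii), take $\beta_1,\beta_2\ge0$ with $|(\beta_1,\beta_2)|=1$. Restrict $u$ to $\|u_1\|=\beta_1\sqrt{1-\epsilon}$ and $\|u_2\|=\beta_2\sqrt\epsilon$, restrict $\theta$ to a shell $r'\le\|\theta\|\le r'+\eta'$, and take $\psi=0$. The first comparison inequality gives, uniformly on the shell,

$$(1-\epsilon)\beta_1\{t(r')-a(\theta)\}+\epsilon\beta_2\{t(r')-b(\theta)\}\le W(r'+\eta')+o_p(1).$$

Finitely many shells, and a finite net of $(\beta_1,\beta_2)$ containing the two axis directions, give (ii). ∎

Let $d_0=\inf_r\{t(r)-W(r)\}$. If $d_0\le0$, Lemma 4(i) shows that the training error of the full fit tends to zero. Comparing the weighted fit with the full fit shows that $\mathrm{CV}^{\mathrm E}(\lambda)$ is at most $K/\lambda$ times this training error. Statement 1 follows in this case.

Suppose that $d_0>0$. The slope of $W$ at infinity is then less than one, since otherwise $W(r)\ge r$ and $d_0\le0$. Thus $t(r)-W(r)\to\infty$. On $\mathcal A$ we have $|(a,b)|\ge t(r)-W(r)$. For $\lambda>0$, the function

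$$J=(1-\epsilon)a^2+\epsilon\lambda b^2$$

therefore has a nonempty compact set $\mathcal M_\lambda$ of minimizers on $\mathcal A$.

For the weighted fit, $(\|\theta\|,a(\theta),b(\theta))$ approaches $\mathcal M_\lambda$ in probability. To see this, take $R$ larger than every radius in $\mathcal M_\lambda$. Lemma 4(i) supplies a point of norm less than $R$ with $J\le\min_{\mathcal A}J+o_p(1)$. By Lemma 4(ii) and compactness, every point of norm at most $R$ that satisfies this inequality has its triple near $\mathcal M_\lambda$. If the fit had norm greater than $R$, convexity would produce such a point of norm exactly $R$, which is impossible.

For $\lambda=1$, the minimizing radius is the unique minimizer $r_0$ of the strictly convex function $t-W$. Hence $s_N\to t_0^2$, where $t_0=t(r_0)$.

*Statement 1.* We must show that $b\le t_0$ for every $(r,a,b)\in\mathcal M_\lambda$. Write $t=t(r)$. Clearly $b\le t$, so we may assume $r>0$. Then $W(r)>0$, because otherwise $W\equiv0$ and the minimizer has $r=0$. Minimizing $J$ for fixed $r$ with a Lagrange multiplier gives

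$$a=\frac t{1+\ell},\qquad b=\frac t{1+\lambda\ell},\qquad W(r)=t\,(\mathrm E\nu^2)^{1/2}$$

for some $\ell>0$. Here $\nu$ equals $\ell/(1+\ell)$ with probability $1-\epsilon$ and $\lambda\ell/(1+\lambda\ell)$ with probability $\epsilon$.

The radius $r$ minimizes $r'\mapsto|(t(r')-a,\,t(r')-b)_+|-W(r')$, since otherwise $a$ and $b$ could be decreased. With $\rho=\mathrm E\nu^2/(\mathrm E\nu)^2\ge1$, it follows that $q=r/(t\sqrt\rho)$ is a supergradient of $W$ at $r$. Concavity of $W$ now gives two inequalities:

$$q^2\le qW(r)/r=\mathrm E\nu,\qquad r_0/t_0\ge q .\tag{10}$$

The second is immediate if $r_0\ge r$. If $r_0<r$, optimality of $r_0$ gives $r_0/t_0\ge W'(r_0+)\ge q$.

Since $t^{-2}=1-\rho q^2$ and $t_0^{-2}=1-r_0^2/t_0^2$, (10) yields

$$\frac{t_0^2}{t^2}\ge\frac{1-\rho q^2}{1-q^2}\ge\frac{1-\rho\,\mathrm E\nu}{1-\mathrm E\nu}
=1-\frac{\operatorname{Var}\nu}{\mathrm E\nu\,(1-\mathrm E\nu)} .\tag{11}$$

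Put $\bar w=1-\epsilon+\epsilon\lambda\le1$ and $\tilde w=\epsilon+(1-\epsilon)\lambda\ge\lambda$. Direct calculation gives

$$\frac{\operatorname{Var}\nu}{\mathrm E\nu\,(1-\mathrm E\nu)}
=\frac{\epsilon(1-\epsilon)(1-\lambda)^2\ell}{(\bar w+\lambda\ell)(1+\tilde w\ell)}
\le\frac{\epsilon(1-\epsilon)(1-\lambda)^2\ell}{\bar w(1+\lambda\ell)^2},\tag{12}$$

$$1-\frac{b^2}{t^2}=\frac{\lambda\ell(2+\lambda\ell)}{(1+\lambda\ell)^2}\ge\frac{2\lambda\ell}{(1+\lambda\ell)^2}.\tag{13}$$

Thus $b\le t_0$ whenever

$$\epsilon(1-\epsilon)(1-\lambda)^2\le2\lambda\bar w .\tag{14}$$

Inequality (14) rearranges to $(K+1)(K-1+\lambda)^2\ge K^2(K-1)$, which is exactly $\lambda\ge\lambda^{\mathrm E}$. Averaging over the $K$ folds proves statement 1.

*Statement 2.* Apply the preceding analysis of an unweighted fit to $N-m$ observations. This replaces $W$ by $W/\sqrt{1-\epsilon}$. The hypothesis forces $\inf_r\{t(r)-W(r)/\sqrt{1-\epsilon}\}>0$, and hence $d_0>0$. The prediction error of each fold fit converges to $t(r_1)^2$, where $r_1$ minimizes $t-W/\sqrt{1-\epsilon}$. So does $\mathrm{CV}$, by the law of large numbers. Since $W$ is nondecreasing, $r_1\ge r_0$.

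*Statement 3.* Take $\Theta=\mathbb R^p$ with $p/N\to\gamma\in(0,1-\epsilon)$. Then $W(r)=\sqrt\gamma\,r$ and $q^2=\gamma$, and equality holds throughout (10) and (11). This gives the limits in Example 1, which settle the case $\lambda=0$. As $\gamma\to0$, we have $\ell\to0$, and the ratio of the left sides of (12) and (13) tends to $\epsilon(1-\epsilon)(1-\lambda)^2/(2\lambda\bar w)$. This exceeds one for $0<\lambda<\lambda^{\mathrm E}$. Hence $b>t_0$ for a sufficiently small fixed $\gamma$.

For the other direction, let $\Theta$ be the ball of radius $\frac12\sqrt{N/p}$ about $\theta_0$, with $p/N\to\infty$. Then $W\equiv1/2<\sqrt{1-\epsilon}$. Every minimizer has $r=0$, and $b=(1+\lambda\ell)^{-1}<1=t_0$. In both sequences the fold fits have positive limiting training error. ∎

## References

Aghbalou, A., Portier, F., Sabourin, A.: On the bias of K-fold cross validation with stable learners. arXiv:2202.10211 (2022)

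Bayle, P., Bayle, A., Janson, L., Mackey, L.: Cross-validation confidence intervals for test error. Adv. Neural Inf. Process. Syst. **33** (2020)

Bellec, P.C.: Out-of-sample error estimation for M-estimators with convex penalty. Inf. Inference **12** (2023)

Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. **2**, 499–526 (2002)

Burman, P.: A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. Biometrika **76**, 503–514 (1989)

Chatterjee, S.: A new perspective on least squares under convex constraint. Ann. Stat. **42**, 2340–2381 (2014)

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA **110**, 14557–14562 (2013)

Fushiki, T.: Estimation of prediction error by using K-fold cross-validation. Stat. Comput. **21**, 137–146 (2011)

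Gordon, Y.: Some inequalities for Gaussian processes and applications. Isr. J. Math. **50**, 265–289 (1985)

Han, Q.: Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. Ann. Stat. **51** (2023)

Hu, H., Simchi-Levi, D.: Interleaved resampling and refitting: data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218 (2026)

Kim, B., Barber, R.F.: Black-box tests for algorithmic stability. Inf. Inference **12** (2023)

Luo, Y., Barber, R.F.: The limits of assumption-free tests for algorithm performance. arXiv:2402.07388 (2024)

Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)

Rahnama Rad, K., Maleki, A.: A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. J. R. Stat. Soc., Ser. B **82**, 965–996 (2020)

Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. Proc. 28th Conf. Learning Theory, 1683–1709 (2015)

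Vovk, V., Gammerman, A., Shafer, G.: Algorithmic Learning in a Random World. Springer, New York (2005)

Wainwright, M.J.: Wild refitting for black box prediction. arXiv:2506.21460 (2025)

Yanagihara, H., Tonda, T., Matsumoto, C.: Bias correction of cross-validation criterion based on Kullback-Leibler information under a general condition. J. Multivar. Anal. **97**, 1965–1975 (2006)

Zou, H., Rahnama Rad, K., Maleki, A.: A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189 (2026)
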